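# Reordering Flexible-bandwidth Needlets: Convergence and Divergence in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flexible-bandwidth needlets of Durastanti, Marinucci and Todino reconstruct every square-integrable function on $\mathbb S^d$, $d\ge2$. We ask how far the reconstruction formula extends beyond $L^2$, for bandwidths which diverge and satisfy a doubling condition. If the relative bandwidth is not bounded below, summation level by level fails in $L^p$ for every $p\ne2$. Nevertheless, the terms can always be reordered so that the expansion converges in $L^p$ for $\frac{2d}{d+1}\le p\le\frac{2d}{d-1}$, endpoints included. The ordering comes from the solution of the Kadison–Singer problem, and it keeps working when the cubature grids are rotated independently of each other. On $\mathbb S^2$, for grids of the usual size and relative bandwidth not bounded below, we prove that no ordering with this invariance exists for any $p$ outside $[4/3,4]$.

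- **Keywords and Phrases:** Needlets, flexible bandwidth, rearrangements, ball multiplier, Kadison–Singer problem.
- **AMS Classification:** 42C40; 42C15, 42B15, 43A90.

## 1 Introduction

Needlets were introduced by Narcowich, Petrushev and Ward [NPW1, NPW2], and they are now a standard tool for the analysis of spherical data. Much of their use in approximation theory and nonparametric statistics rests on the fact that needlet expansions converge in every $L^p$, $1\le p<\infty$. Expansions in spherical harmonics do so only for $p=2$ [BC].

In the original construction, level $j$ covers the multipoles between $B^{j-1}$ and $B^{j+1}$. Durastanti, Marinucci and Todino [DMT] replaced $B^j$ by a general sequence of scales, thus allowing much narrower bands. They showed that the resulting needlets are still localized faster than any power, form a tight frame, and satisfy the reconstruction formula in $L^2$. The regime of shrinking relative bandwidth was studied further in [CD, D]. To our knowledge, the reconstruction formula in this regime has only been established in $L^2$.

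Our purpose is to find how far it can be extended. The answer turns out to depend on the order in which the terms are added. We first fix some notation.

### 1.1 Background and Notation

Let $d\ge2$. We write $\sigma$ for the uniform probability measure on $\mathbb S^d$ and $\rho$ for the geodesic distance. Let $\Pi_\ell$ be the projection onto the space $\mathcal H_\ell$ of spherical harmonics of degree $\ell$. Its kernel $Z_\ell$ satisfies $Z_\ell(x,x)=\dim\mathcal H_\ell\asymp(1+\ell)^{d-1}$. For $d=2$ we have $Z_\ell(x,y)=(2\ell+1)P_\ell(\langle x,y\rangle)$, where $P_\ell$ is the Legendre polynomial. For a bounded function $m$ we put $m(D)=\sum_\ell m(\ell)\Pi_\ell$.

Fix a smooth function $\zeta$ which equals $1$ on $[0,1]$, decreases strictly on $[1,2]$ and vanishes on $[2,\infty)$. For $u\ge1$, the kernel $\varphi_y^u=\sum_\ell\zeta(\ell/u)Z_\ell(\cdot,y)$ satisfies
$$|\varphi^u_y(x)|\le C_n\,u^d(1+u\rho(x,y))^{-n},\qquad n\in\mathbb N;\tag{1.1}$$
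see [NPW1]. The same holds for any smooth compactly supported function equal to $1$ on $[0,1]$, with constants controlled by its support and finitely many derivatives. In particular, $\|\zeta(D/u)\|_{p\to p}\le C$ and $\|\varphi_y^u\|_p\le Cu^{d-d/p}$.

The letters $c,C$ denote positive constants which do not depend on the resolution level.

### 1.2 Main Results

Given scales $1=S_0<S_1<\cdots$, set
$$W_j=S_j-S_{j-1},\qquad R_j=S_j/W_j\qquad(j\ge1).$$
Thus $W_j$ is the bandwidth and $1/R_j$ is the relative bandwidth.

**Assumption 1.1.**

1. The sequence $W_j$ is nondecreasing and tends to infinity. There is $Q$ such that $W_i\le QW_j$ whenever $S_{i-1}\le2S_j$.
2. For $j\ge1$, the real smooth window $b_j$ is supported in $[S_{j-1},S_{j+1}]$, with $b_j(S_j)=1$ and $|b_j^{(n)}|\le K(n)W_j^{-n}$ for all $n$. The window $b_0$ is supported in $[0,S_1]$, and $\sum_{j\ge0}b_j^2=1$ on $[0,\infty)$.
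3. The measure $\mu_j=\sum_{k=1}^{K_j}\lambda_{j,k}\delta_{\xi_{j,k}}$ has positive weights, and it agrees with $\sigma$ on products of two polynomials of degree at most $S_{j+1}$.

This is the setting of [DMT], to which we have added the divergence and the doubling of $W_j$. Doubling, iterated a bounded number of times, gives
$$S_{j+1}\le(1+Q)S_j,\qquad\text{and}\qquad W_i\asymp W_j\ \text{ whenever }\ S_i\asymp S_j.\tag{1.2}$$

The needlets and the reconstruction formula are
$$\psi_{j,k}=\sqrt{\lambda_{j,k}}\sum_\ell b_j(\ell)Z_\ell(\cdot,\xi_{j,k}),\qquad f=\sum_{j,k}\langle f,\psi_{j,k}\rangle\psi_{j,k}.\tag{1.3}$$
In $L^2$ the order of summation is irrelevant. Our starting point is that, in the natural order, nothing beyond $L^2$ holds unless the scales grow geometrically.

**Theorem 1.2 (Summation by levels).** *Let Assumption 1.1 hold, and let $1\le p<\infty$, $p\ne2$. The sums $\sum_{j\le n}\sum_k\langle f,\psi_{j,k}\rangle\psi_{j,k}$ converge to $f$ in $L^p$ for every $f\in L^p(\mathbb S^d)$ if and only if $\sup_jR_j<\infty$.*

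An *ordering* is an enumeration of the pairs $(j,k)$. We call it *$L^p$-convergent* if the partial sums of (1.3), taken in that order, tend to $f$ in $L^p$ for every $f\in L^p$.

An *orientation* is a sequence $g=(g_j)\in SO(d+1)^{\mathbb N}$. Replacing each $\xi_{j,k}$ by $g_j\xi_{j,k}$ preserves Assumption 1.1, since the construction does not prescribe how the grids of different levels are aligned.

Our first main result shows that reordering recovers a closed interval of exponents, with no change to the needlets or to their coefficients.

**Theorem 1.3 (Convergence property).** *Under Assumption 1.1 there is an ordering which is $L^p$-convergent for every orientation and every $p$ with*
$$\frac{2d}{d+1}\le p\le\frac{2d}{d-1}.$$
*More generally, if $\lambda_{j,k}\le CS_j^{-d}R_j^{-\kappa}$ for some $\kappa\in[0,1]$, the same holds for all $1\le p<\infty$ with $\big|\frac1p-\frac12\big|\le\frac{1+\kappa}{2d}$.*

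Our second main result shows that on $\mathbb S^2$ this interval cannot be enlarged, whatever the windows and whatever the cubature rules of the usual size.

**Theorem 1.4 (Divergence property).** *Let $d=2$ and let Assumption 1.1 hold, with $\sup_jR_j=\infty$ and $K_j\le\Lambda S_j^2$ for some $\Lambda$. Let $p\in[1,\infty)\setminus[4/3,4]$. Then every ordering fails to be $L^p$-convergent for some orientation, and in fact for a residual set of orientations in the product topology.*

### 1.3 Discussion

We add some comments.

- Theorem 1.2 is a short consequence of Fefferman's ball multiplier theorem [F] and of the classical transplantation argument [BC, KST]. The new phenomena are in Theorems 1.3 and 1.4.

- The exponents $4/3$ and $4$ are familiar. Legendre series converge in $L^p$ for $4/3<p<4$ [P], but not at the endpoints [NR]. For general functions on $\mathbb S^2$, convergence in this range is obtained by damping the coefficients with Cesàro weights of positive order [So]. In Theorem 1.3 there is no damping: each term is either present or absent.

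- The mechanism is redundancy. Level $j$ has at least $cS_j^d$ needlets in a space of dimension $O(S_j^d/R_j)$. A suitable fraction $t$ of them reproduces $t$ times the whole level, with an error $O(R_j^{-1/2})$ in $L^2$. Filling many levels at once, at staggered rates, therefore imitates a smooth cutoff. Localization turns the $L^2$ error into an $L^p$ error at the cost of a factor $R_j^{d|1/p-1/2|}$.

- The endpoints require the bound $R_j^{-1/2}$ without logarithmic loss. We obtain it from the theorem of Marcus, Spielman and Srivastava [MSS], in the form due to Kyng, Luh and Song [KLS].

- Theorem 1.4 concerns orderings chosen before the orientation, as in Theorem 1.3. It does not exclude a larger range for an ordering tailored to one particular alignment of the grids. We leave that question open, together with optimality for $d\ge3$.

### 1.4 A Simple Example

Take $d=2$ and $S_j=(j+1)^a$ with $a>1$, so that $R_j\asymp j$. Use Gauss product rules, for which $K_j\asymp S_j^2$. Summation by levels then works only in $L^2$. An ordering which works in $L^p$ for all orientations exists exactly when $4/3\le p\le4$.

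If each rule is replaced by the average of $j+1$ rotated copies of itself, Theorem 1.3 applies with $\kappa=1$ and gives all $1\le p<\infty$. Hence the bound on $K_j$ cannot be dropped from Theorem 1.4.

### 1.5 Plan of the Paper

Theorems 1.2, 1.3 and 1.4 are proved in Sections 2, 3 and 4, respectively. The order within a single level is constructed in the Appendix (Section 5).

## 2 Summation by Levels

For a finite signed measure $\nu$, define the symmetric operator $U_j[\nu]$ by
$$\langle U_j[\nu]f,h\rangle=\int b_j(D)f\cdot b_j(D)h\,d\nu .$$
If $\nu$ is the restriction of $\mu_j$ to some of its atoms, then $U_j[\nu]f$ is the sum of the corresponding terms of (1.3). Moreover, $U_j[\mu_j]=U_j[\sigma]=b_j^2(D)$.

For a polynomial $f$ the sum (1.3) is finite. By density and the uniform boundedness principle, convergence for all $f\in L^p$ is therefore equivalent to uniform boundedness of the partial sum operators on $L^p$.

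*Proof of Theorem 1.2.* The partial sum operator is $m_n(D)$, where $m_n=\sum_{j\le n}b_j^2$. This function takes values in $[0,1]$, equals $1$ on $[0,S_n]$ and vanishes beyond $S_{n+1}$. If $R_j$ is bounded, the functions $m_n(S_n\,\cdot)$ have uniformly bounded supports and derivatives, and (1.1) gives uniform boundedness.

Otherwise, $S_{n+1}/S_n\to1$ along a subsequence. Fix $x_0\in\mathbb S^d$, and put $x_n(v)=\exp_{x_0}(v/S_n)$ for $v\in\mathbb R^d$. By the Mehler–Heine formula [Sz, Theorem 8.1.1], along this subsequence
$$S_n^{-d}\sum_\ell m_n(\ell)Z_\ell(x_n(v),x_n(v'))\longrightarrow c_d\int_{|\omega|\le1}e^{i\langle v-v',\omega\rangle}d\omega$$
locally uniformly, with $c_d>0$.

Given $f,h\in C_c(\mathbb R^d)$, transport them by $x_n$ to functions $f_n,h_n$ on the sphere. Then $S_n^d\langle m_n(D)f_n,h_n\rangle$ tends to a fixed positive multiple of $\langle Tf,h\rangle$, where $T$ is the ball multiplier. Also, $S_n^d\|f_n\|_p\|h_n\|_{p'}$ tends to a fixed multiple of $\|f\|_p\|h\|_{p'}$. Uniform boundedness of $m_n(D)$ would thus make $T$ bounded on $L^p(\mathbb R^d)$. By [F], this is false for $d\ge2$ and $p\neq2$. ∎

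## 3 Convergence Properties

For $j\ge1$, let $X_j$ be the sum of the spaces $\mathcal H_\ell$ with $S_{j-1}-2W_j\le\ell\le S_{j+1}+2W_j$. Then $\dim X_j\le CS_j^{d-1}W_j$.

For $u>S_2$, let $J_u$ be the set of levels $j$ such that $[S_{j-1},S_{j+1}]$ meets $[u,2u]$. Put $W=\min_{j\in J_u}W_j$ and $R=u/W$. By (1.2), we have $S_j\asymp u$, $W_j\asymp W$ and $R_j\asymp R$ for $j\in J_u$.

We write $w_z=1+W\rho(\cdot,z)$. We also write $\varphi_y=\varphi_y^{C_0u}$, where $C_0$ is so large that $S_{j+1}\le C_0u$ for all $j\in J_u$. The main estimate is the following.

**Proposition 3.1.** *Suppose that the signed measures $\nu_j$, $j\in J_u$, satisfy*
$$\Big|\int fh\,d\nu_j\Big|\le\varepsilon\|f\|_2\|h\|_2\qquad\text{for all }f,h\in X_j.\tag{3.1}$$
*Then, for $1\le p\le\infty$,*
$$\Big\|\sum_{j\in J_u}U_j[\nu_j]\Big\|_{p\to p}\le C\varepsilon R^{d|1/p-1/2|}.$$

We need two lemmas. The first is a weighted form of localization, proved by the finite propagation method of [CGT]. The second supplies measures which satisfy (3.1).

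**Lemma 3.2.** *Let $m$ be smooth, with compact support in $(0,\infty)$ and $|m^{(n)}|\le A_nW^{-n}$ for all $n\ge0$. For every $s\in\mathbb R$ there is $C$, depending only on $d$, $s$ and $(A_n)$, such that*
$$\|w_z^s\,m(D)f\|_2\le C\|w_z^sf\|_2\qquad\text{for all }z\in\mathbb S^d.$$

*Proof.* Let $\eta=(d-1)/2$, and extend $m$ to $\mathbb R$ symmetrically about $-\eta$. Take an even Schwartz function $q$ whose Fourier transform is supported in $(-1,1)$ and equals $1$ near $0$. By Taylor's formula, $m_r=m*(rq(r\,\cdot))$ satisfies $\|m-m_r\|_\infty\le C_n(Wr)^{-n}$.

The operator $m_r(D)$ is a superposition of the wave propagators $\cos\big(t\sqrt{-\Delta+\eta^2}\big)$ with $|t|<r$, so it enlarges supports by less than $r$. Hence, for measurable sets $B,B'$,
$$\|1_B\,m(D)1_{B'}\|_{2\to2}\le C_n(1+W\rho(B,B'))^{-n}.$$
Let $B,B'$ range over the Voronoi cells of a maximal $1/W$-separated set. The values of $w_z$ on $B$ and on $B'$ differ by a factor of at most $C(1+W\rho(B,B'))$. Schur's test with $n>d+|s|$ gives the claim. ∎

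**Lemma 3.3.** *The bound $\lambda_{j,k}\le CS_j^{-d}$ always holds. Suppose that $\lambda_{j,k}\le CS_j^{-d}R_j^{-\kappa}$ with $\kappa\ge0$. Then there are numbers $\tau_{j,k}\in(0,1)$ such that, for all $t\in[0,1]$, the measure*
$$\nu_{j,t}=\sum_{k:\ \tau_{j,k}\le t}\lambda_{j,k}\delta_{\xi_{j,k}}-t\mu_j$$
*satisfies (3.1) with $\varepsilon=CR_j^{-(1+\kappa)/2}$. Each $\tau_{j,k}$ may be chosen freely in a nonempty open interval.*

*Proof.* Let $P=\sum_{\ell\le S_{j+1}}Z_\ell(\cdot,y)$. By Bernstein's inequality, $P\ge P(y)/2$ on the cap of radius $1/(2S_{j+1})$ about $y$. Since $\int P^2d\mu_j=P(y)\asymp S_j^d$, this cap has $\mu_j$-measure at most $CS_j^{-d}$. This proves the first assertion.

Every $f\in X_j$ is reproduced by $\varphi^v$ for some $v\asymp S_j$. Therefore $|f(x)|^2\le C\int|\varphi^v_y(x)||f(y)|^2d\sigma(y)$. Integrating against $\mu_j$, and using (1.1) and the bound on caps, we get
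$$\int|f|^2d\mu_j\le C\|f\|_2^2,\qquad f\in X_j .$$

Let $v_k\in X_j$ represent the functional $f\mapsto\sqrt{\lambda_{j,k}}f(\xi_{j,k})$. We have just shown that $\|\sum_kv_k\otimes v_k\|\le C$. Moreover, $\|v_k\|^2=\lambda_{j,k}\dim X_j\le CR_j^{-1-\kappa}$. The result now follows from Lemma 5.1, after rescaling the vectors by a constant. ∎

*Proof of Proposition 3.1.* Write $\mathcal E=\sum_{j\in J_u}U_j[\nu_j]$. By (3.1) and the partition of unity,
$$|\langle\mathcal Ef,h\rangle|\le\varepsilon\sum_j\|b_j(D)f\|_2\|b_j(D)h\|_2\le\varepsilon\|f\|_2\|h\|_2 .$$
By symmetry and interpolation, it remains to prove that $\|\mathcal E\|_{\infty\to\infty}\le C\varepsilon R^{d/2}$.

We may assume $W\ge1$, since only finitely many levels are concerned otherwise. Let $\chi_z=\varphi_z^W/\|\varphi_z^W\|_2$. This polynomial has degree at most $2W$ and satisfies
$$|\chi_z|\le CW^{d/2}w_z^{-d-1},\qquad\int\chi_z(x)^2\,d\sigma(z)=1\quad\text{for all }x.$$
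Put $\Theta_z(f)=\big(\sum_{j\in J_u}\|\chi_z\,b_j(D)f\|_2^2\big)^{1/2}$. We insert the last identity in the definition of $U_j[\nu_j]$. Since $\chi_z\,b_j(D)f\in X_j$, we obtain from (3.1) that
$$|\langle\mathcal Ef,h\rangle|\le\varepsilon\int\Theta_z(f)\,\Theta_z(h)\,d\sigma(z).\tag{3.2}$$

Apply Lemma 3.2 to $m=\sum_{j\in J_u}\pm b_j$, square, and average over the signs. This gives
$$\Theta_z(f)\le CW^{d/2}\|w_z^{-d-1}f\|_2 .$$
If $|f|\le1$, the right-hand side is at most $C$. For $\varphi_y$ we use $w_z(y)\le w_z(x)w_y(x)$, the bound $W\le Cu$ and (1.1), which give
$$\Theta_z(\varphi_y)\le C(Wu)^{d/2}w_z(y)^{-d-1}.$$
Since $\mathcal Ef(y)=\langle\mathcal Ef,\varphi_y\rangle$, it follows from (3.2) that, for $|f|\le1$,
$$|\mathcal Ef(y)|\le C\varepsilon(Wu)^{d/2}\int w_z(y)^{-d-1}d\sigma(z)\le C\varepsilon(u/W)^{d/2}.\qquad∎$$

*Proof of Theorem 1.3.* By Lemma 3.3, the first statement is the case $\kappa=0$ of the second. Take $\tau_{j,k}$ from that lemma, with arbitrary $\tau_{0,k}\in(0,1)$. Define the *arrival time* $u_{j,k}\in(S_j/2,S_j)$ by
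$$\zeta(S_j/u_{j,k})=\tau_{j,k}.$$
Using the freedom in Lemma 3.3, we make all arrival times distinct. We enumerate the needlets by increasing arrival time.

Every partial sum operator is then of the form $T_u=\sum_{u_{j,k}\le u}\psi_{j,k}\otimes\psi_{j,k}$, and it suffices to bound $T_u$ for large $u$. Set $t_j=\zeta(S_j/u)$. Then $u_{j,k}\le u$ exactly when $\tau_{j,k}\le t_j$, and $t_j\in\{0,1\}$ for $j\notin J_u$. Hence
$$T_u=\zeta(D/u)+m_u(D)+\sum_{j\in J_u}U_j[\nu_{j,t_j}],\qquad m_u=\sum_{j\in J_u}\big(t_j-\zeta(\cdot/u)\big)b_j^2 .\tag{3.3}$$

On the support of $b_j$, the $n$-th derivative of $t_j-\zeta(\cdot/u)$ is $O(R^{-1}W^{-n})$ for every $n\ge0$. Thus $\|m_u(D)\|_{2\to2}\le C/R$, and Lemma 3.2 applies to $Rm_u$. It gives
$$\|m_u(D)\|_{1\to1}=\sup_y\|m_u(D)\varphi_y\|_1\le\sup_y\|w_y^{-d}\|_2\,\|w_y^d\,m_u(D)\varphi_y\|_2\le CR^{-1}(u/W)^{d/2}.$$

Write $\beta=|1/p-1/2|$. We estimate the second term of (3.3) by duality and interpolation, and the third by Proposition 3.1. The result is
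$$\|T_u\|_{p\to p}\le C\big(1+R^{d\beta-1}+R^{d\beta-(1+\kappa)/2}\big).$$
Since $R\ge c$ and $\kappa\le1$, this is bounded when $d\beta\le(1+\kappa)/2$.

Finally, $X_j$ is rotation invariant, so (3.1) is unaffected by rotating $\nu_{j,t}$. The same ordering therefore works for every orientation. ∎

## 4 Divergence Properties

In this section the hypotheses of Theorem 1.4 are in force and an ordering is fixed. Let $T_N^g$ be its $N$-th partial sum operator under the orientation $g$.

**Proposition 4.1.** *If $1<p<4/3$, then $\sup_{N,g}\|T_N^g\|_{p\to p}=\infty$.*

Suppose, for a contradiction, that this supremum equals $A<\infty$. Constants may now depend on $A$, $p$ and $\Lambda$. Choose a level $j_0$ and write $S=S_{j_0}$, $W=W_{j_0}$, $R=S/W$. We may take $R$, and hence $j_0$ and $W$, as large as we wish.

A *block* is a finite set $E$ of consecutive terms of the ordering. Let $\mu_j^E$ be the part of $\mu_j$ indexed by $E$, and let $t_j^E$ be its mass. Then
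$$\Big\|\sum_jU_j[g_j\mu_j^E]\Big\|_{p\to p}\le2A\qquad\text{for every orientation }g.\tag{4.1}$$
This bound survives averaging each $g_j$ against any probability measure. Haar measure gives
$$\|m^E(D)\|_{p\to p}\le2A,\qquad m^E=\sum_jt_j^Eb_j^2.\tag{4.2}$$

The proof rests on three lemmas. The first shows that many levels must be filled simultaneously. The second shows that a sparsely filled level leaves an error of definite size. The third spreads these errors out.

**Lemma 4.2.** *For large $R$ there are a block $E$ and a set $J$ of levels, with $|J|\asymp R$, such that for every $j\in J$ we have $S\le S_j\le2S$, $t_j^E\ge c$, and $\mu_j^E$ has at most $S^2/32$ atoms.*

*Proof.* Let $\ell_0\in[S,S+2)$ be even, and let $q=p'>4$. For any block $E$ and any $\ell\le2S$, the number $m^E(\ell)$ is the inner product of $m^E(D)\varphi_y^{2S}$ with $P_\ell(\langle\cdot,y\rangle)$.

Let $0<\varepsilon<1$, and let $\ell\in[S,(1+\varepsilon)S]$ be even. For $0<\theta\le\pi/2$ we have
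$$|P_\ell(\cos\theta)-P_{\ell_0}(\cos\theta)|\le C\min\{\varepsilon S\theta,(S\theta)^{-1/2}\}.$$
The first bound follows from Laplace's integral for $P_\ell$, and the second from [Sz, Theorem 7.3.3]. Both polynomials are even, so (4.2) and Hölder's inequality give
$$|m^E(\ell)-m^E(\ell_0)|\le C\Big(\int_0^\infty\min\{\varepsilon r,r^{-1/2}\}^q\,r\,dr\Big)^{1/q}.\tag{4.3}$$
Since $q>4$, the right-hand side tends to $0$ with $\varepsilon$. Fix an integer $H\ge256\Lambda$, and choose $\varepsilon$ so that (4.3) is at most $1/(4H)$.

As terms are added to an initial block, its value $m^E(\ell_0)$ increases from $0$ to $1$. By Lemma 3.3 it does so in steps of size $O(S^{-2})$. Hence there are $H$ disjoint blocks, each with $m^E(\ell_0)\ge3/(4H)$.

Consider the levels with $S\le S_j\le(1+\varepsilon)S-2$, whose number is comparable to $R$. For such a level take an even $\ell\in[S_j,S_j+2)$. Then $b_j(\ell)^2=1-O(1/W)$, so each of the $H$ blocks satisfies
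$$t_j^E\ge m^E(\ell)-O(1/W)\ge\frac1{4H}.$$

Each of these levels has at most $4\Lambda S^2$ atoms. At least half of the blocks therefore contain at most $8\Lambda S^2/H\le S^2/32$ of them. By double counting, some block has this property for at least half of the levels. ∎

**Lemma 4.3.** *There are real polynomials $V_j$, $j\in J$, identified with the measures $V_j\sigma$, such that*
$$\Big\|\sum_{j\in J}\pm U_j[g_jV_j]\Big\|_{p\to p}\le8A\tag{4.4}$$
*for all signs and rotations. Moreover, there are a constant $M$ and points $y_j$ with the following property. If $F_j$ is the kernel of $U_j[V_j]$ with second variable fixed at $y_j$, then*
$$\|F_j\|_2\ge cW,\qquad\int_{\rho(x,y_j)\le M/W}F_j^2\,d\sigma\ge\tfrac12\|F_j\|_2^2.\tag{4.5}$$

*Proof.* **Smoothing.** Let $L=\lfloor S/2\rfloor$, and let $\mathrm{ch}_\ell$ be the character of $SO(3)$ on $\mathcal H_\ell$. Let $\phi$ be the probability density proportional to $\big(\sum_{\ell\le L}(2\ell+1)\mathrm{ch}_\ell\big)^2$. By Schur's lemma and the Clebsch–Gordan rule, averaging the rotates of a measure against $\phi$ multiplies its component of degree $n$ by
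$$\gamma_n=\frac{\sum_{\ell,\ell'\le L,\ |\ell-\ell'|\le n\le\ell+\ell'}(2\ell+1)(2\ell'+1)}{(2n+1)\sum_{\ell\le L}(2\ell+1)^2}.$$
Thus $\gamma_n=0$ for $n>S$. The pairs $\ell,\ell'\in[L/2,L]$ show that $\gamma_n\ge c$ for $n\le L$.

Set $V_j=\sum_{n\ge1}\gamma_n\Pi_n\mu_j^E$. Both $(t_j^E+V_j)\sigma$ and $t_j^E\sigma$ are averages of rotates of $\mu_j^E$. By (4.1) and (4.2), the sum of $U_j[g_jV_j]$ over any subset of $J$ has norm at most $4A$. This proves (4.4).

**The size of $V_j$.** We use Montgomery's argument; see [BDS] for its spherical form. With $L'=\lfloor S/4\rfloor$, the kernel $\Gamma=(L'+1)^{-2}(\sum_{\ell\le L'}Z_\ell)^2$ is nonnegative, has integral $1$ and has degree at most $L$. Its multipliers are therefore at most $1$, and $\Gamma(x,x)\ge S^2/16$.

We keep only the diagonal terms and apply the Cauchy–Schwarz inequality to the at most $S^2/32$ weights of $\mu_j^E$. This gives
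$$\sum_{n=0}^L\|\Pi_n\mu_j^E\|_2^2\ge\iint\Gamma\,d\mu_j^E\,d\mu_j^E\ge2(t_j^E)^2 .$$
The term $n=0$ equals $(t_j^E)^2$. Hence $\|V_j\|_2\ge c$.

**Hilbert–Schmidt norms.** For a real, finitely supported multiplier $m$, the Funk–Hecke formula gives
$$\|m(D)V_j\,m(D)\|_{HS}^2=\sum_{1\le n\le S}\omega_n(m)\|\Pi_nV_j\|_2^2,$$
where
$$\omega_n(m)=\sum_{\ell,\ell'}m(\ell)^2m(\ell')^2(2\ell+1)(2\ell'+1)\,\frac12\int_{-1}^1P_\ell P_{\ell'}P_n .$$
The integral vanishes unless $s=(\ell+\ell'+n)/2$ is an integer with $s\ge\ell,\ell',n$. In that case the Ferrers–Adams formula [AAR, §6.8] reads
$$\frac12\int_{-1}^1P_\ell P_{\ell'}P_n=\frac{\alpha_{s-\ell}\,\alpha_{s-\ell'}\,\alpha_{s-n}}{(2s+1)\,\alpha_s},\qquad\alpha_i=4^{-i}\binom{2i}{i}\asymp(1+i)^{-1/2}.$$

Let $I=[S_{j-1}-1,S_{j+1}+1]$. For large $R$, this interval has length $O(W)$ and lies in $[3S/4,3S]$. For admissible $\ell,\ell'\in I$ and $1\le n\le S$, the integral is thus comparable to $S^{-1}\alpha_{s-\ell}\alpha_{s-\ell'}$, and the two indices add up to $n$.

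For fixed $\ell$, the sum of $\alpha_{s-\ell}\alpha_{s-\ell'}$ over $\ell'\in I$ is at most $\sum_i\alpha_i\alpha_{n-i}=1$. When $n\ge2|I|$ it is $O(W/n)$, because each term is then $O(1/n)$.

In the other direction, $b_j\ge1/2$ on an interval of length $cW$. This interval contains at least $cW\min\{n,W\}$ admissible pairs, and each has $\alpha_{s-\ell}\alpha_{s-\ell'}\ge c/n$. Since $|b_j|\le1_I$, we conclude that
$$\omega_n(b_j)\asymp\omega_n(1_I)\asymp SW\min\{1,W/n\}\ge W^2,\qquad1\le n\le S.$$
Writing $U=U_j[V_j]=b_j(D)V_j\,b_j(D)$, we obtain
$$\|U\|_{HS}\ge cW,\qquad\|1_I(D)V_j1_I(D)\|_{HS}\le C\|U\|_{HS}.\tag{4.6}$$

**Choice of $y_j$.** Multiplication by a coordinate $x_i$ maps $\mathcal H_\ell$ into $\mathcal H_{\ell-1}\oplus\mathcal H_{\ell+1}$. Hence the commutator $[x_i,b_j(D)]$ has norm at most $C/W$, and it is unchanged by composition with $1_I(D)$ on either side. Now
$$[x_i,U]=[x_i,b_j(D)]\,V_j\,b_j(D)+b_j(D)\,V_j\,[x_i,b_j(D)],$$
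so (4.6) yields
$$\iint|x-y|^2U(x,y)^2\,d\sigma\,d\sigma=\sum_{i=1}^3\|[x_i,U]\|_{HS}^2\le CW^{-2}\|U\|_{HS}^2 .$$
Consequently, for a small constant $c'>0$, the function
$$y\mapsto\int\big(1-c'W^2|x-y|^2\big)U(x,y)^2\,d\sigma(x)$$
has mean at least $\frac12\|U\|_{HS}^2\ge cW^2$. Let $y_j$ be a point where it is at least its mean. The first bound in (4.5) is immediate, and the second follows from Chebyshev's inequality. ∎

Let $B$ be the cap of radius $M/W$ about the north pole $o$. We may assume that $M/W\le\pi/4$.

**Lemma 4.4.** *Let $h_j$, $j\in J$, be real functions with $\|h_j\|_2=1$ and multipoles in $[S_{j-1},S_{j+1}]$. They can be rotated about the polar axis so that*
$$\Big\|\Big(\sum_{j\in J}h_j^2\Big)^{1/2}\Big\|_{L^3(B)}\le CR^{1/2}W^{1/3}.$$

*Proof.* At colatitude $\theta$, the standard $L^2$-normalized spherical harmonics satisfy
$$|Y_{\ell,m}|\le C\,\big|\sin^2\theta-m^2/(\ell+\tfrac12)^2\big|^{-1/4},$$
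with an absolute constant [CCM, §3]. Integrating in the variable $\sin^2\theta$ gives $\|Y_{\ell,m}\|_{L^3(B)}\le CW^{-1/6}$.

Let $h_{j,m}$ be the component of $h_j$ of azimuthal order $m$. It involves $O(W)$ multipoles, so the Cauchy–Schwarz inequality gives
$$\|h_{j,m}\|_{L^3(B)}^2\le CW^{2/3}\|h_{j,m}\|_2^2 .$$

Rotate the $h_j$ through independent uniform angles, and put $G^2=\sum_jh_j^2$. The mean $e=\mathbb E\,G^2=\sum_{j,m}|h_{j,m}|^2$ satisfies $\|e\|_{L^{3/2}(B)}\le CRW^{2/3}$, by the triangle inequality.

Each $h_j^2$ is at most the dimension of its band, which is at most $CSW$. By independence, $\mathbb E\,G^4\le e^2+CSWe$, and hence $\mathbb E\,G^3\le(e+CSW)^{3/2}$. Since $SW\sigma(B)^{2/3}\le CRW^{2/3}$, we get $\mathbb E\int_BG^3\,d\sigma\le CR^{3/2}W$. Some choice of angles achieves this bound. ∎

*Proof of Proposition 4.1.* Choose rotations $g_j$ with $g_jy_j=o$, and let $h_j=g_jF_j/\|F_j\|_2$ and $G=(\sum_jh_j^2)^{1/2}$. After composing the $g_j$ with the rotations of Lemma 4.4, we have
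$$\|G\|_{L^2(B)}\ge cR^{1/2},\qquad\|G\|_{L^3(B)}\le CR^{1/2}W^{1/3},$$
where the first bound comes from (4.5). Hölder's inequality for the exponents $p<2<3$ then gives
$$\|G\|_p\ge cR^{1/2}W^{1-2/p}.$$

On the other hand, $U_j[g_jV_j]\varphi_o^{3S}=g_jF_j$. We apply (4.4) to $\varphi_o^{3S}$ and average over the signs. By (4.5) and Khintchine's inequality,
$$cW\|G\|_p\le\Big\|\Big(\sum_{j\in J}(g_jF_j)^2\Big)^{1/2}\Big\|_p\le C\|\varphi_o^{3S}\|_p\le CS^{2-2/p}.$$
The last two displays give $R^{2/p-3/2}\le C$. The exponent is positive for $p<4/3$, while $R$ is arbitrarily large. This is the desired contradiction. ∎

*Proof of Theorem 1.4.* Suppose that the orientations for which the ordering is $L^p$-convergent do not form a meagre set. They are covered by the closed sets
$$\{g:\ \sup_N\|T_N^g\|_{p\to p}\le n\},\qquad n\in\mathbb N,$$
so one of these sets has an interior point.

A basic open set constrains only finitely many of the $g_j$, and finitely many levels contribute a bounded amount to any partial sum. Hence $\sup_{N,g}\|T_N^g\|_{p\to p}<\infty$.

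The operators $T_N^g$ are symmetric contractions of $L^2$. By duality and interpolation, the same supremum is therefore finite for some exponent in $(1,4/3)$, which contradicts Proposition 4.1. So the ordering fails on a residual set of orientations, and this set is nonempty by Baire's theorem. ∎

## 5 Appendix: a Construction of the Order within a Level

We use the following case of the theorem of Kyng, Luh and Song [KLS]. For any finite family of vectors $v_k$ in a finite-dimensional Hilbert space, there are signs such that
$$\Big\|\sum_k\pm\,v_k\otimes v_k\Big\|\le4\,\Big\|\sum_k\|v_k\|^2\,v_k\otimes v_k\Big\|^{1/2}.\tag{5.1}$$
Repeated splitting based on [MSS] was used in [AW, NOU] to select a single subset of a frame. Here we keep the whole tree of subsets, in order to control all initial segments at once.

**Lemma 5.1.** *Suppose that $\Sigma=\sum_kv_k\otimes v_k$ has norm at most $1$ and that $\|v_k\|^2\le\delta$ for all $k$. Then there are nonempty open intervals $I_k\subset(0,1)$ such that, for any $\tau_k\in I_k$ and all $t\in[0,1]$,*
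$$\Big\|\sum_{k:\ \tau_k\le t}v_k\otimes v_k-t\Sigma\Big\|\le48\sqrt\delta .$$

*Proof.* For a set $E$ of indices, write $\Sigma_E=\sum_{k\in E}v_k\otimes v_k$. By (5.1), $E$ splits into two sets $E_\pm$ with
$$\|\Sigma_{E_\pm}-\tfrac12\Sigma_E\|\le2\sqrt{\delta\|\Sigma_E\|}.$$
Attach the full index set to $[0,1]$. Recursively, attach the two parts of each set to the two halves of its dyadic interval.

Let $e_n$ be the largest value of $\|\Sigma_E-2^{-n}\Sigma\|$ in generation $n$. Then $e_0=0$ and
$$e_{n+1}\le\tfrac12e_n+2\sqrt{\delta(2^{-n}+e_n)} .$$
Stop at the first $n_0\ge0$ with $2^{-n_0}<196\,\delta$. We claim that $e_n\le14\sqrt{\delta2^{-n}}$ for $n\le n_0$. Indeed, if this holds for some $n<n_0$, then $e_n\le2^{-n}$, and so
$$e_{n+1}\le(7\sqrt2+4)\sqrt{\delta2^{-n-1}}\le14\sqrt{\delta2^{-n-1}} .$$

Let $I_k$ be the interior of the interval of generation $n_0$ whose set contains $k$. If $t$ is a multiple of $2^{-n_0}$, then $[0,t]$ is a union of dyadic intervals with at most one from each generation. The error at $t$ is therefore at most $\sum_{n\le n_0}e_n\le34\sqrt\delta$.

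The partial sums increase with $t$ as positive operators. Passing to a general $t$ thus adds at most $2^{-n_0}\le\min\{1,196\,\delta\}\le14\sqrt\delta$. ∎
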